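# A Short Proof of the Arithmetic and IO Bounds for Algebra Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Jiang, Shao and Xu introduced the Algebra Decomposition method for Strassen-like matrix multiplication. It gives a $\langle3,3,3;23\rangle$-algorithm with arithmetic leading coefficient $2$ and, for a fixed fast memory of $M$ words, IO complexity $14n^{\log_3 23}M^{-1/2}+o(n^{\log_3 23})$.

We prove this result in half a page from one explicit $3\times3$ scheme, for $n$ a power of $3$ and $M\ge4$. The constant $14$ becomes at most $6$, and it tends to $2$ as $M$ grows. The same count handles general decompositions under the size conditions of their analysis. It gives their arithmetic formulas exactly. It also gives their general IO bound, with integer recursion depths and a corrected constant in the lower-order term.

## 1 Introduction

Since Strassen's algorithm [9], fast matrix multiplication has been measured by two costs. The arithmetic complexity counts operations. The IO complexity counts the words moved between a slow memory and a fast memory of size $M$.

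Applied recursively, an $\langle n_0,n_0,n_0;t\rangle$-algorithm performs $O(n^{\omega_0})$ operations and $O(n^{\omega_0}M^{1-\omega_0/2}+n^2)$ transfers, where $\omega_0=\log_{n_0}t$. Ballard, Demmel, Holtz and Schwartz [1] proved a matching IO lower bound for this recursion, under a connectivity assumption. Rearranging the linear operations changes the computation graph, and can lower both costs.

### 1.1 Previous Research

Cenk and Hasan [3] reduced the leading coefficient of the arithmetic complexity at the price of more IO. Karstadt and Schwartz [4] reduced both leading coefficients by a change of basis. Beniamini and Schwartz [2] factored the encoding and decoding matrices through larger spaces. They reached arithmetic leading coefficient $2$ for $\langle3,3,3;23\rangle$, again with more IO.

Wu, Jiang, Shao and Xu [10] obtained coefficient $2$ together with the IO factor $M^{-1/2}$, where the usual recursion has about $M^{-0.427}$. Their proof builds a calculus of composed linear maps and verifies solutions of two-parameter recurrences by induction. The result is then applied to a $27\times27$ decomposition in an alternative basis.

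Products with a common factor can be merged into one larger product. This idea goes back to Schönhage [6]. Kauers, Moosbauer and Wood [5] turned it into a recursion on rectangular matrices in order to lower the exponent.

### 1.2 Our Contribution

From now on, put $\omega_0=\log_3 23$ and $w=\lfloor\sqrt M\rfloor-1$. For $M\ge4$ we have $\sqrt M<w+2\le 3w$, so $2/w\le6/\sqrt M$.

**Theorem 1.** *Let $n$ be a power of $3$ and let $M\ge4$. Over any ring, the $\langle3,3,3;23\rangle$-algorithm in the Appendix can be arranged to multiply two $n\times n$ matrices with*

$$2n^{\omega_0}+\tfrac{46}{13}n^{\log_3 22}-\tfrac{59}{13}n^2$$

*arithmetic operations and at most*

$$\tfrac2w\,n^{\omega_0}+\tfrac{216}{13}n^{\log_3 22}-\tfrac{177}{13}n^2$$

*transfers.*

This contains the headline result of [10]. In the proof, each level of recursion multiplies the number of pending subproblem entries by $22/9$, and replaces $27$ units of classical work by $23$. The linear operations of the recursion are therefore negligible, and blocked classical multiplication supplies both leading terms.

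The general theorems of [10] follow from the same observation: *a recursive step performs a fixed number of linear operations for each word by which it enlarges the pending data.* Costs then telescope, and no recurrence has to be solved. This gives Theorems 2, 3 and 4. Theorem 5 applies them to recover the lower-order IO term of [10], which matters when $M$ grows with $n$.

**Table 1.** Upper bounds for $\langle3,3,3;23\rangle$-algorithms. The last row assumes $4\le M=O(n^2)$.

| | Arithmetic | IO |
|---|---|---|
| [10], $n=27^q$ | $2n^{\omega_0}+4.56n^{\log_{27}(23^3-4)}-5.56n^2+O(n^2\log n)$ | $14n^{\omega_0}M^{-1/2}+28.07n^{\log_{27}(23^3-0.77)}M^{-0.42}+\cdots$ |
| Theorem 1, $n=3^q$ | $2n^{\omega_0}+3.54n^{\log_3 22}-4.54n^2$ | $\frac2w n^{\omega_0}+16.7n^{\log_3 22}$ |
| Theorem 5, $n=27^q$ | $2n^{\omega_0}+3.29n^{\log_{27}(23^3-4)}-4.29n^2$ | $\frac2w n^{\omega_0}+O(n^{\log_{27}(23^3-0.83)}M^{-0.42})$ |

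Our general IO bound has a larger lower-order constant than the one printed in [10]. We use integer recursion depths and pay for loading every subproblem, and Remark 1 shows that some correction is necessary. We do not recompute the numerical entries that [10] tabulates for other base cases.

The algorithms themselves are not new. Algorithms 1 and 2 below are BC and CC of [10], and the algorithm of Theorem 1 is the recursion of [5] stopped at a fixed depth. The operation count in Theorem 2 has the form of the sparse decomposition count of [2]. The base scheme, which accounts for our smaller arithmetic constants, is Stapleton's [8]. Our contribution is the analysis.

### 1.3 Organization

Section 2 fixes the model. Section 3 describes the general algorithms, and Section 4 bounds their complexity. Section 5 treats $\langle3,3,3;23\rangle$. The proof of Theorem 1, in Section 5.1, needs only Lemma 1 and the Appendix.

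## 2 Preliminary

Entries lie in an algebra $R$, not necessarily commutative, over a commutative ring of constants. A *linear operation* is an addition, a subtraction or a multiplication by a constant.

All arithmetic takes place in a fast memory of $M\ge4$ words. Inputs start in slow memory and outputs must end there. Addressing is free, so renaming, regrouping or reusing stored values costs nothing. A linear operation on data in slow memory costs at most three transfers.

Write $\langle a,b,c\rangle$ for the product of an $a\times b$ matrix and a $b\times c$ matrix. The following bound is standard; see for example [7].

**Lemma 1.** *A product $\langle a,b,c\rangle$ can be computed with $2abc-ac$ operations and at most $2abc/w+ab+bc+ac$ transfers.*

*Proof.* Use the classical algorithm, and compute the result in tiles of size at most $w\times w$. Keep one tile in fast memory. For $j=1,\dots,b$, load the relevant part of column $j$ of the left matrix. Then load the relevant entries of row $j$ of the right matrix one at a time, and update the tile. This uses $w^2+w+2\le(w+1)^2\le M$ words.

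The left matrix is read $\lceil c/w\rceil$ times, the right matrix is read $\lceil a/w\rceil$ times, and the result is written once. ∎

For bilinear maps $X$ and $Y$ with coefficients $X_{ijk}$ and $Y_{i'j'k'}$, the map $X\otimes Y$ has coefficients $X_{ijk}Y_{i'j'k'}$. Equivalently, it is $X$ evaluated on blocks, with $Y$ as the product of two blocks. The operation $\otimes$ is associative and commutative up to renaming coordinates. Also, $\langle a,b,c\rangle^{\otimes q}=\langle a^q,b^q,c^q\rangle$.

## 3 The Design of the Algorithm

Let $T:R^{u_1}\times R^{u_2}\to R^{u_3}$ be the base matrix product. Our task is to evaluate $T^{\otimes q}$. We call left operands, right operands and results data of *kind* $1$, $2$ and $3$, and sums over $i$ run over these three kinds.

Sections 3 and 4 use only that $T$ is bilinear. They therefore also apply in alternative bases, with the cost of the basis transformations [4] added.

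**Definition 1.** An *algebra decomposition* of $T$ consists of a bilinear map $S:R^{r_1}\times R^{r_2}\to R^{r_3}$, called the *core*, and two programs.

- The *outer program* computes $T$ using $s$ products, one evaluation of $S$, and $g_i$ linear operations of kind $i$. Besides its input and output, it holds at most $\alpha_i$ values of kind $i$ at a time. These include the operands and results of its calls.
- The *core program* computes $S$ using $p$ products and $f_i$ linear operations of kind $i$. It treats the products one at a time, holding one extra value of each kind.

Put $t=s+p$, $u=\max_i u_i$ and $r=\max_i r_i$. We assume

$$2\le r_i<\min\{p,u_i\}\qquad\text{and}\qquad u_i<s.$$

This is the setting of [10], where $p$ is called $p_1$ and $f_i,g_i,r_i,u_i$ are called $\ell_{i,1},\dots,\ell_{i,4}$. The conditions $r_i<p$ and $r_i<u_i$ are implicit there, in the denominators of its formulas.

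An *$(h,x)$-instance* is an evaluation of $T^{\otimes h}\otimes S^{\otimes x}$. Its size of kind $i$ is $u_i^hr_i^x$. Running one of the two programs on blocks reduces an instance to its *children*.

- **Outer step** ($h>0$). Write the instance as $T\otimes Y$ and run the outer program. Each product becomes $Y$, and the call to $S$ becomes $S\otimes Y$. The children are $s$ instances $(h-1,x)$ and one instance $(h-1,x+1)$.
- **Core step** ($x>0$). Write the instance as $S\otimes Y$ and run the core program. The children are $p$ instances $(h,x-1)$.

Any sequence of such steps is correct by the definition of $\otimes$. Children are solved one at a time.

> **Algorithm 1.** On an $(h,x)$-instance, take an outer step if $h>0$. Otherwise take a core step if $x>0$. Otherwise multiply the two scalars.

> **Algorithm 2** (with a parameter $0\le m\le q$). Starting from $(q,0)$, take outer steps until every instance has $h=m$. Then take core steps until every instance is $(m,0)$. Solve each of these by Algorithm 1.

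## 4 Complexity

### 4.1 Preliminary of Complexity

We keep a list of pending instances, initially the single instance $(q,0)$. A step replaces one member by its children. The cost of a step includes assembling its result afterwards. Put

$$\gamma_i=\frac{g_i}{s+r_i-u_i},\qquad \phi_i=\frac{f_i}{p-r_i}.$$

**Lemma 2.** *A sequence of outer steps that increases the total size of kind $i$ by $\Delta_i$, for $i=1,2,3$, performs exactly $\sum_i\gamma_i\Delta_i$ linear operations. For core steps the number is $\sum_i\phi_i\Delta_i$.*

*Proof.* Suppose that in a given step a block of kind $i$ has $z$ words. An outer step replaces $u_iz$ words by $(s+r_i)z$ words and performs $g_iz$ operations of that kind. A core step replaces $r_iz$ words by $pz$ words and performs $f_iz$ operations. Sum over the steps. ∎

After $d$ full rounds of outer steps, the list contains $\binom dx s^{d-x}$ instances $(q-d,x)$ for each $x$. For $d=q$, call this number $N_x$. By the binomial theorem,

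$$\sum_xN_x\mu^x=(s+\mu)^q. \tag{1}$$

We state all results for the matrix product $(q,0)$. The same proofs apply to a starting instance $(q,y)$, with $\mu^y(s+\mu)^q$ on the right of (1).

As in [10], put

$$\beta_i=\max\Big\{\frac{\alpha_i}{u_i-r_i},\frac1{r_i-1}\Big\},\qquad\beta=\sum_i(1+\beta_i).$$

Call an $(h,x)$-instance *small* if $\beta u^hr^x\le M$.

**Lemma 3.** *Algorithm 1 solves a $(0,x)$-instance within $\sum_i(1+r_i+\dots+r_i^x)$ words. It solves a small instance within $M$ words.*

*Proof.* Each level of core steps holds one block of each kind, which gives the first claim.

We show by induction on $h$ that an instance of sizes $z_i$ needs at most $\sum_i\beta_iz_i$ words besides its input and output. For $h=0$ this follows from the first claim. For $h>0$, the step holds $\alpha_iz_i/u_i$ words of kind $i$, and a child has size at most $r_iz_i/u_i$. Since $\alpha_i+\beta_ir_i\le\beta_iu_i$, the induction goes through. Finally, $\sum_i(1+\beta_i)z_i\le\beta u^hr^x$. ∎

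### 4.2 Arithmetic Complexity

**Theorem 2.** *On a $(q,0)$-instance, the number of operations of Algorithm 1 is*

$$\mathcal T(q)=t^q+\sum_i\phi_i\big(t^q-(s+r_i)^q\big)+\sum_i\gamma_i\big((s+r_i)^q-u_i^q\big).$$

*In particular, the leading coefficient is $1+\sum_i\phi_i$.*

*Proof.* By (1), the outer steps take the total size of kind $i$ from $u_i^q$ to $\sum_xN_xr_i^x=(s+r_i)^q$. The core steps then leave $\sum_xN_xp^x=t^q$ scalar products, of total size $t^q$ in each kind. Apply Lemma 2 to both phases. ∎

The three terms are $P_1$, $P_2$ and $P_3$ of [10, Section 4.2, Theorem 1].

### 4.3 IO Complexity

A small instance is loaded, solved in fast memory and stored, so its IO cost is its size. For the other instances, put $\theta_i=\log_u(s/u_i)>0$ and

$$Z_i=\sum_xN_x\,r_i^x\,\min\{1,\beta ur^x/M\}^{\theta_i}.$$

For $0\le\tau\le\theta_i$ and $a>0$ we have $\min\{1,a\}^{\theta_i}\le a^\tau$. Hence (1) gives

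$$Z_i\le(\beta u/M)^{\tau}(s+r_ir^{\tau})^q\qquad(0\le\tau\le\theta_i). \tag{2}$$

**Theorem 3.** *Suppose that $(q,0)$ is not small. Suppose also that some method solves every $(0,x)$-instance with at most $Q(x)+\sum_ir_i^x$ transfers, where $Q(x)\ge0$. Use this method in Algorithm 1 for the $(0,x)$-instances that are not small. Then the IO complexity is at most*

$$\sum_xN_xQ(x)+\sum_i\big((1+3\gamma_i)Z_i-3\gamma_iu_i^q\big).$$

*Proof.* Take outer steps on data in slow memory, stopping at each instance that is small or has $h=0$. Let $L_i$ be the total size of kind $i$ of the resulting list. By Lemma 2, these steps cost at most $3\sum_i\gamma_i(L_i-u_i^q)$ transfers.

A small member of the list costs its size. Any other member is one of the $N_x$ instances $(0,x)$ for some $x$, and costs at most its size plus $Q(x)$. So the bound holds with $L_i$ in place of $Z_i$. It remains to show that $L_i\le Z_i$.

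Let $(h,x)$ be a member. Its parent is $(h+1,x)$ or $(h+1,x-1)$ and is not small, so $\beta u^{h+1}r^x>M$. Thus $u^{-h}\le\min\{1,\beta ur^x/M\}$.

If the outer steps were continued to the end, this member would produce exactly $s^h$ of the $N_x$ instances $(0,x)$. Share its size $u_i^hr_i^x$ equally among them. Each receives

$$r_i^x(u_i/s)^h=r_i^xu^{-h\theta_i}\le r_i^x\min\{1,\beta ur^x/M\}^{\theta_i}.$$

No instance receives a share from two members, so $L_i\le Z_i$. ∎

**Corollary 1.** *Suppose that $(q,0)$ is not small. Let $k\ge0$ be an integer with $3(1+r+\dots+r^k)\le M$, and let $0\le\tau_i\le\theta_i$. The IO complexity of Algorithm 1 is at most*

$$\sum_i\Big(\frac{r_i}p\Big)^k\Big(t^q+3\phi_i\big(t^q-(s+r_i)^q\big)\Big)+\sum_i\Big((1+3\gamma_i)\Big(\frac{\beta u}M\Big)^{\tau_i}(s+r_ir^{\tau_i})^q-3\gamma_iu_i^q\Big).$$

*In particular, it is $O\big(t^qM^{1-\log_rp}+(s+r)^q\big)$, with a constant depending only on the decomposition.*

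*Proof.* By Lemma 3, a $(0,x)$-instance with $x\le k$ fits in fast memory and costs $\sum_ir_i^x$. For $x>k$, take core steps in slow memory until $p^{x-k}$ instances $(0,k)$ remain. By Lemma 2, the cost is at most

$$\sum_i\Big(p^{x-k}r_i^k+3\phi_i(p^{x-k}r_i^k-r_i^x)\Big).$$

Since $r_i<p$, in both cases we may take

$$Q(x)=\sum_i(r_i/p)^k\big(p^x+3\phi_i(p^x-r_i^x)\big).$$

Now apply Theorem 3, (1) and (2). For the last claim, take $\tau_i=0$ and the largest admissible $k$, for which $r^k=\Theta(M)$. ∎

**Remark 1.** Theorem 3, and Corollary 1 with $\tau_i=\theta_i$, correspond to Theorem 4 and Corollary 4 of [10, Section 4.3]. That paper makes three idealizations.

- It uses the real number $k=\log_r\frac{(r-1)M}{3r}$ as a recursion depth.
- It lets the outer recursion stop at size exactly $M$. This turns $\beta u/M$ into $\beta/M$.
- It does not charge for loading the small instances. This turns $1+3\gamma_i$ into $3\gamma_i$.

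With these changes, and with $\sum_ir_i^k$ rounded up to $M$, Corollary 1 becomes their formula.

That formula does not hold for all $M$ as printed. Take the decomposition of Section 5.2, for which $\beta\ge4$. Let $q=1$, and let $M$ be the largest integer below $729\beta$. The formula gives less than $1900$, but reading the input and writing the output already takes $2187$ transfers.

It does follow from Corollary 1 when $M$ is fixed, their $k$ is a nonnegative integer, and $q$ is large. To see this, take $\tau_i=0$ and use $\sum_ir_i^k<M$ and $(s+r_i)^q=o(t^q)$.

The same count gives both bounds of [10] for the second algorithm, which are its Theorems 2 and 3 in Section 4.

**Theorem 4.** *Suppose that $(m,0)$ is small, where $0\le m\le q$. Put $d=q-m$ and*

$$\Lambda=\sum_iu_i^m\Big(\gamma_i\big((s+r_i)^d-u_i^d\big)+\phi_i\big(t^d-(s+r_i)^d\big)\Big).$$

*Algorithm 2 performs $\Lambda+t^d\,\mathcal T(m)$ operations and at most $3\Lambda+t^d\sum_iu_i^m$ transfers.*

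*Proof.* Its first two phases take the total size of kind $i$ from $u_i^q$ to $u_i^m(s+r_i)^d$, and then to $u_i^mt^d$. By Lemma 2 they perform $\Lambda$ linear operations. They leave $t^d$ small instances $(m,0)$. ∎

## 5 Example

The scheme in the Appendix has $23$ products $P_0,\dots,P_{22}$ and $60$ additions. Three disjoint pairs of products have a special form:

- $P_0$ and $P_{17}$ have the same left factor.
- $P_{14}$ and $P_{18}$ have the same right factor.
- $P_8$ and $P_{15}$ are used only through their sum.

### 5.1 Proof of Theorem 1

Each pair is a single block product:

$$\begin{pmatrix}P_0&P_{17}\end{pmatrix}=E_3\begin{pmatrix}B_{32}&B_{33}-B_{31}\end{pmatrix},\qquad
\begin{pmatrix}P_{14}\\P_{18}\end{pmatrix}=\begin{pmatrix}A_{21}\\E_2\end{pmatrix}B_{13},$$

$$P_8+P_{15}=\begin{pmatrix}A_{32}&A_{31}+E_0\end{pmatrix}\begin{pmatrix}B_{21}\\B_{11}-B_{31}\end{pmatrix}.$$

So $59$ block additions reduce $\langle3a,3b,3c\rangle$ to $17$ products $\langle a,b,c\rangle$ and one each of $\langle a,b,2c\rangle$, $\langle2a,b,c\rangle$ and $\langle a,2b,c\rangle$.

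This reduction multiplies the total size of the left operands by $(17+1+2+2)/9=22/9$. The same holds for the right operands and for the results. It multiplies the total *volume*, meaning the sum over pending products of the product of their three dimensions, by $23/27$.

Let $n=3^q$ and apply the reduction for $q$ levels. After $j$ levels, all dimensions are divisible by $3^{q-j}$, and each of the three total sizes is $22^j9^{q-j}$. The number of scalar additions in the reductions is therefore

$$\sum_{j=0}^{q-1}59\cdot22^j9^{q-j-1}=\tfrac{59}{13}(22^q-9^q).$$

Each of them costs at most three transfers.

The remaining products have total volume $23^q$, and each of their three total sizes is $22^q$. By Lemma 1, they cost $2\cdot23^q-22^q$ operations and at most $2\cdot23^q/w+3\cdot22^q$ transfers. Adding the two contributions proves the theorem. ∎

### 5.2 A Bound Uniform in $M$

When $M$ grows with $n$, the term $n^{\log_3 22}$ can dominate Theorem 1. To recover the dependence on $M$ in the lower-order term, we follow [10] and use a square core.

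**Theorem 5.** *Let $n=27^q$. Over any ring, the same scheme can be arranged to perform at most*

$$2n^{\omega_0}+3.29n^{\log_{27}(23^3-4)}-4.29n^2$$

*operations, with the following IO complexity for an absolute constant $\beta$. If $4\le M<\beta n^2$, it is at most*

$$\tfrac2w\,n^{\omega_0}+O\big(n^{\log_{27}(23^3-0.83)}M^{-0.42}\big),$$

*where the implied constant is absolute. If $M\ge\beta n^2$, it is $3n^2$.*

*Proof.* Let $U_j$, $V_j$ and $W_j$ be the coefficient vectors of the left factor of $P_j$, of its right factor, and of its contribution to the result. Then $V_{14}=V_{18}$, $W_8=W_{15}$ and $U_0=U_{17}$.

Three levels of the ordinary recursion compute $T=\langle27,27,27\rangle$ with $60(81+23\cdot9+23^2)=49020$ additions. The products are indexed by triples $(j_1,j_2,j_3)$. Their coefficient vectors are $U_{j_1}\otimes U_{j_2}\otimes U_{j_3}$, and likewise for $V$ and $W$.

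Consider the eight triples in $\{14,18\}\times\{8,15\}\times\{0,17\}$. On these, the left factor depends only on $(j_1,j_2)$, the right factor only on $(j_2,j_3)$, and the contribution to the result only on $(j_1,j_3)$. We therefore need only the four sums over $j_2$, and these form a product $S=\langle2,2,2\rangle$. Give the decoder these sums in the positions with $j_2=8$, and zeros in the positions with $j_2=15$.

With the classical algorithm as core program, this is an algebra decomposition with

$$s=12159,\quad p=8,\quad r_i=4,\quad u_i=729,\quad\sum_i\phi_i=1,\quad\sum_i\gamma_i=\tfrac{49020}{11434}<4.29.$$

Theorem 2 gives the arithmetic bound.

A $(0,x)$-instance is $\langle2^x,2^x,2^x\rangle$. Lemma 1 solves it with $2\cdot8^x-4^x$ operations, the same number as the core steps, and it allows $Q(x)=2\cdot8^x/w$ in Theorem 3. By (1), $\sum_xN_xQ(x)=2n^{\omega_0}/w$.

We have $\theta_i=\log_{729}(12159/729)>0.42$, so (2) applies with $\tau=0.42$. Since $12159+4^{1.42}<23^3-0.83$, the IO bound follows for $M<\beta n^2$. For $M\ge\beta n^2$ the instance is small. ∎

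We finish by comparing this with the $\langle3,3,3;23\rangle$ entries in Table 1 of [10], whose misprinted exponents we read according to its Corollary 4. Our arithmetic bound is smaller for every $n=27^q$ with $q\ge1$. For $M<\beta n^2$, their IO entry is at least

$$8n^{\omega_0}M^{-1/2}+28.07n^{\log_{27}(23^3-0.77)}M^{-0.42}-O(n^2).$$

In this range $n^2=O(n^{2.84}M^{-0.42})$, and $2/w\le6/\sqrt M$. So our IO bound is smaller once $n$ exceeds a constant independent of $M$.

## References

[1] G. Ballard, J. Demmel, O. Holtz and O. Schwartz. Graph expansion and communication costs of fast matrix multiplication. *Journal of the ACM* 59(6), 2012.

[2] G. Beniamini and O. Schwartz. Faster matrix multiplication via sparse decomposition. *SPAA 2019*, 11–22.

[3] M. Cenk and M. A. Hasan. On the arithmetic complexity of Strassen-like matrix multiplications. *Journal of Symbolic Computation* 80:484–501, 2017.

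[4] E. Karstadt and O. Schwartz. Matrix multiplication, a little faster. *Journal of the ACM* 67(1), 2020.

[5] M. Kauers, J. Moosbauer and I. Wood. Exploiting the structure in tensor decompositions for matrix multiplication. arXiv:2602.11041, 2026.

[6] A. Schönhage. Partial and total matrix multiplication. *SIAM Journal on Computing* 10(3):434–455, 1981.

[7] T. M. Smith, B. Lowery, J. Langou and R. A. van de Geijn. A tight I/O lower bound for matrix multiplication. arXiv:1702.02017.

[8] J. Stapleton. A 60-addition, rank-23 scheme for exact 3×3 matrix multiplication. arXiv:2508.03857, 2025.

[9] V. Strassen. Gaussian elimination is not optimal. *Numerische Mathematik* 13(4):354–356, 1969.

[10] P. Wu, H. Jiang, Z. Shao and J. Xu. Matrix multiplication with less arithmetic complexity and IO complexity. arXiv:2203.16053, 2022.

## Appendix

This is Stapleton's scheme [8], with signs normalized so that no negations occur. It uses $16$ additions on $A$, $16$ on $B$ and $28$ on the products.

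$$\begin{aligned}
E_0&=A_{11}-A_{21}, & E_1&=A_{22}+A_{23}, & E_2&=A_{31}+A_{33},\\
E_3&=A_{12}+A_{13}, & E_4&=A_{32}-E_1, & E_5&=E_0+E_2,\\
F_0&=B_{11}-B_{13}, & F_1&=B_{22}-B_{32}, & F_2&=B_{12}+F_0,\\
F_3&=B_{23}-B_{33}, & F_4&=B_{31}+F_3, & F_5&=F_1+F_2.
\end{aligned}$$

The products are

$$\begin{aligned}
P_0&=E_3B_{32}, & P_{12}&=(A_{13}-A_{23}+E_5)B_{31},\\
P_1&=(A_{21}-A_{22}+A_{32})F_1, & P_{13}&=(A_{12}-A_{11})F_2,\\
P_2&=(A_{12}-A_{21})F_5, & P_{14}&=A_{21}B_{13},\\
P_3&=E_0F_0, & P_{15}&=(A_{31}+E_0)(B_{11}-B_{31}),\\
P_4&=A_{23}F_3, & P_{16}&=A_{32}(B_{22}+B_{23}),\\
P_5&=(A_{33}+E_4)B_{32}, & P_{17}&=E_3(B_{33}-B_{31}),\\
P_6&=A_{33}(B_{32}+B_{33}-B_{13}), & P_{18}&=E_2B_{13},\\
P_7&=E_4(B_{23}+B_{32}), & P_{19}&=A_{12}(B_{21}-F_4+F_5),\\
P_8&=A_{32}B_{21}, & P_{20}&=(A_{22}-A_{12})B_{21},\\
P_9&=(A_{12}+A_{23})F_4, & P_{21}&=E_1B_{23},\\
P_{10}&=E_5(B_{31}-B_{13}), & P_{22}&=A_{21}(B_{12}+F_1).\\
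P_{11}&=A_{31}B_{12}, & &
\end{aligned}$$

Nine intermediate sums follow. The last expression in each line is its value, given for checking.

$$\begin{aligned}
G_0&=P_{14}-P_4 &&=A_{21}B_{13}-A_{23}F_3,\\
G_1&=P_2+P_{22} &&=A_{12}F_5-A_{21}F_0,\\
G_2&=P_7+P_{21} &&=A_{32}B_{23}+E_4B_{32},\\
G_3&=P_9+G_0 &&=A_{12}F_4+A_{23}B_{31}+A_{21}B_{13},\\
G_4&=P_{10}+P_{18} &&=E_5B_{31}-E_0B_{13},\\
G_5&=P_3-G_1 &&=A_{11}F_0-A_{12}F_5,\\
G_6&=P_5-G_2 &&=A_{33}B_{32}-A_{32}B_{23},\\
G_7&=P_{12}+G_3 &&=(A_{13}+E_5)B_{31}+A_{12}F_4+A_{21}B_{13},\\
G_8&=G_7-G_4 &&=A_{11}B_{13}+A_{13}B_{31}+A_{12}F_4.
\end{aligned}$$

The outputs are

$$\begin{aligned}
C_{11}&=P_{19}+G_5+G_8, & C_{12}&=P_0-P_{13}-G_5, & C_{13}&=P_{17}+G_8,\\
C_{21}&=P_{19}+P_{20}-G_1+G_3, & C_{22}&=P_{16}-P_1+P_{22}-G_2, & C_{23}&=P_{21}+G_0,\\
C_{31}&=(P_8+P_{15})-P_3+G_4, & C_{32}&=P_{11}+P_{16}+G_6, & C_{33}&=P_6+P_{18}-G_6.
\end{aligned}$$

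Substituting the values above gives $C_{ik}=\sum_jA_{ij}B_{jk}$, without using commutativity.
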